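# Optimal Vector-output ReLU Networks on Whitened Data are Polynomially Wide: Convex Analysis of Noisy Labels and a Sharp Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many neurons a globally optimal two-layer ReLU network needs when it is trained with weight decay on $n$ whitened inputs and Gaussian labels in $\mathbb R^c$. Two neurons suffice for scalar labels, $c$ suffice for one-hot labels, and the known general bounds are of order $nc$. We prove that the answer is
$$n^{(c-1)/(2c-1)}$$
up to logarithmic factors. This holds for every fixed $c\ge2$, with the weight decay set to any fixed fraction of the level at which the optimal network vanishes. Two outputs thus need about $n^{1/3}$ neurons, and three need about $n^{2/5}$. The same law governs the rank of the hidden features of every global optimum. The upper bound holds for arbitrary labels of bounded mean square once Gaussian noise is added, and it fails without the noise.

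## 1 Introduction

In this paper, we count the neurons of optimal vector-output ReLU networks on whitened data. Sahiner et al. (2021) showed that weight decay in this setting amounts to a *constrained nuclear norm* penalty on a single matrix with $c$ columns. Neurons are the rank-one terms of a decomposition that attains this norm. For the ordinary nuclear norm, the Singular Value Decomposition (SVD) needs at most $c$ terms. For one-hot labels, they showed that a soft-thresholded SVD also solves the ReLU problem.

We ask how many terms are needed for typical regression labels. The answer is unbounded in $n$, although the matrix being decomposed has rank at most $c$. It is also polynomially smaller than the bound from Carathéodory's theorem. Its exponent depends only on the output dimension.

### 1.1 Related work

For scalar outputs and whitened data, an optimal network has at most two neurons (Ergen & Pilanci, 2021). Gradient flow in this setting is analyzed by Boursier et al. (2022). For $c$ outputs and arbitrary data, Sahiner et al. (2021) bound the optimal width by $nc+1$, and Shenouda et al. (2024) improve this to $\min\{nc,n^2\}$.

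Known large lower bounds come from specially designed instances. Jacot et al. (2022) give data that require $n^2/4$ neurons, with an output dimension that grows with $n$. Related worst-case results concern the completely positive rank (Bomze et al., 2014; Lavi, 2026). For whitened data, random labels and fixed $c\ge2$, we know of no earlier sublinear upper bound or growing lower bound.

Our problem is also the unconstrained features model for regression, with the features required to be nonnegative. Without this requirement, optimal features collapse to at most $c$ dimensions (Andriopoulos et al., 2024). Our results show that exact collapse fails under the ReLU.

Several of our tools come from other settings. Stein's identity is used to count active constraints in isotonic regression and the Lasso (Meyer & Woodroofe, 2000; Zou et al., 2007). We use its exponential form, a Gaussian change of variables (Ramer, 1974). Lemma 5 follows the halving method of Matoušek et al. (1993), and Siegel (2023) proves sharper estimates of that kind for shallow networks. Lemma 7 adapts the difference quotients used for obstacle problems (Frehse, 1971).

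### 1.2 Contributions

Throughout, let
$$\alpha=\frac{c-1}{2c-1}.$$

- For arbitrary labels of bounded mean square plus Gaussian noise, we show that the optimal width is $O(n^\alpha\log^2 n)$ in probability.
- For Gaussian labels, we show that every optimal network has $\Omega(n^\alpha/\log n)$ neurons.
- We obtain the same bounds for the feature rank of every global optimum, however wide.

## 2 Preliminaries

Let $X\in\mathbb R^{n\times d}$ be whitened, meaning $XX^\top=I$, and let $Y\in\mathbb R^{n\times c}$ have rows $y_i$. We consider
$$p^*=\inf_m\ \min_{u_j,v_j}\ \frac12\Big\|\sum_{j=1}^m (Xu_j)_+v_j^\top-Y\Big\|_F^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\|v_j\|^2\big).\tag{1}$$
A network is *optimal* if it attains $p^*$. The *optimal width* $m^*$ is the least width of such a network. The *feature rank* of a network is the dimension of the span of the vectors $(Xu_j)_+$.

The convex program of Sahiner et al. (2021) is
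$$p^*=\min_V\tfrac12\|XV-Y\|_F^2+\beta\|V\|_{\mathcal K,*},\qquad \|V\|_{\mathcal K,*}=\min\Big\{\sum_j\|u_j\|\|v_j\|:V=\sum_ju_jv_j^\top,\ Xu_j\ge0\Big\}.$$
Thus $m^*$ is the length of a shortest norm-attaining decomposition of its minimizer.

Labels with entries of order one have norm of order $\sqrt n$, so we set $\beta=b\sqrt n$ with $b>0$ fixed. We have $\|u\|\ge\|(Xu)_+\|$, and every nonnegative activation vector can be realized with equality. Substituting $a_j=n^{1/4}(Xu_j)_+$ and $w_j=n^{-1/4}v_j$ turns (1) into
$$\min_{a_j\ge0,\,w_j}\ \frac12\Big\|\sum_ja_jw_j^\top-Y\Big\|_F^2+\frac b2\sum_j\big(\|a_j\|^2+n\|w_j\|^2\big).\tag{2}$$

We write $\mathbb S$ for the unit sphere of $\mathbb R^c$, with its uniform probability measure, and $|\mu|$ for the mass of a measure $\mu$. Unmarked matrix norms are operator norms. Constants $C$ may change from line to line. They depend only on $c$, $b$, and the signal bound in Theorem 2. "With high probability" means with probability tending to one as $n\to\infty$.

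### 2.1 Warm-Up: A Single Output

When $c=1$, one neuron fits a shrunken copy of the positive labels and another fits the negative labels. Two suffice because an optimal neuron is determined, up to scale, by the direction of its output weight, and $\mathbb S$ has two points. For $c\ge2$ the first fact remains true, but the directions form a continuum. The problem is to count how many of them are used.

## 3 Duality in Label Space

### 3.1 Eliminating the first layer

We encode the output weights $W=[w_1,\dots,w_m]$ by the measure $\mu=\sum_j\|w_j\|^2\delta_{w_j/\|w_j\|}$ on $\mathbb S$, omitting zero columns. For any finite positive measure $\mu$, define
$$\varphi_\mu(z)=\frac b2\|z\|^2+\frac12\int(z^\top g)_+^2\,d\mu(g),\qquad H_\mu(z)=bI+\int_{z^\top g>0}gg^\top d\mu(g).$$
Let $T_\mu(z)=\nabla\varphi_\mu(z)=H_\mu(z)z$. Since $\varphi_\mu$ is $b$-strongly convex, $T_\mu$ has an inverse $z_\mu=\nabla\varphi_\mu^*$, where $\varphi^*_\mu$ is the convex conjugate. Both maps are positively homogeneous. They are Lipschitz, with constants $b+|\mu|$ and $1/b$ respectively.

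For fixed $W$, problem (2) separates over the samples. Write the residual of sample $i$ as $bz_i$. The optimality conditions say that its activations are $(W^\top z_i)_+$, so $y_i=T_\mu(z_i)$. Its cost is $b\varphi_\mu(z_i)=b\varphi_\mu^*(y_i)$. The training objective becomes
$$\mathcal L(\mu)=b\sum_{i=1}^n\varphi_\mu^*(y_i)+\frac{bn}2|\mu|.\tag{3}$$

### 3.2 Optimal neurons

For $Z\in\mathbb R^{n\times c}$ with rows $z_i$, and $g\in\mathbb S$, put
$$\psi_Z(g)=1-\tfrac1n\|(Zg)_+\|^2,\qquad \Phi_Z(g)=(Zg)_+g^\top.$$
The dual feasible set is $\mathcal B=\{Z:\psi_Z\ge0\text{ on }\mathbb S\}$. It is closed and convex. Adding the constraints at $g$ and $-g$ shows that $Z^\top Z\preceq2nI$ on $\mathcal B$.

**Theorem 1.** *Optimal networks exist, and the following hold.*

*(a) A measure $\mu$ minimizes (3) if and only if the matrix $Z$ with rows $z_\mu(y_i)$ lies in $\mathcal B$ and $\psi_Z=0$ on the support of $\mu$. This matrix $Z=Z(Y)$ is the Euclidean projection of $Y/b$ onto $\mathcal B$.*

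*(b) Let $N=\dim\operatorname{span}\{\Phi_Z(g):\psi_Z(g)=0\}$. Then $m^*\le N\le nc$. The feature rank $R$ of every optimal network satisfies $m^*/c\le R\le N$.*

*(c) For almost every $Y$, the Jacobian $J$ of $Y\mapsto Z(Y)$ is symmetric, has $\dim\ker J\ge N$, and satisfies*
$$0\preceq J\preceq\operatorname{diag}\big(H_\mu(z_1)^{-1},\dots,H_\mu(z_n)^{-1}\big)$$
*for every finitely supported optimal $\mu$.*

Part (a) restates the semi-infinite duality of Sahiner et al. (2021) in our coordinates. Part (c) is what allows us to count. The block diagonal matrix describes the response to the labels when the output weights are frozen. Retraining those weights can only reduce the response, and it removes the response entirely in $N$ directions. All proofs are in the appendix.

## 4 The Width of Optimal Networks

### 4.1 An upper bound for noisy labels

**Theorem 2.** *Fix $c\ge2$, $b>0$ and $K_0\ge0$. Let $Y=Y_0+\Xi$, where $Y_0$ is deterministic with $\|Y_0\|_F^2\le K_0n$, and $\Xi$ has independent standard Gaussian entries. For all large $n$ and all $\lambda\ge1$,*
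$$\mathbb P\big(N>\lambda\,n^{\alpha}\log^2n\big)\le C\lambda^{-1/2}+2/n.$$

A direct count of degrees of freedom gives only $O(n)$, because the first layer responds to each label separately. We cancel this contribution by comparing the optimal network with a compressed copy that has $M$ neurons. Up to logarithms, describing the copy costs $M$, and its error costs $nM^{-c/(c-1)}$. These balance at $M=n^\alpha$.

The noise cannot be removed from the statement.

**Proposition 3.** *Let $c=2$, $b>0$, and let $n\ge3$ be odd. There are labels with $\|Y\|_F\le(2b+1)\sqrt n$ and $m^*\ge(n+1)/2$.*

### 4.2 A matching lower bound

For standard Gaussian labels, the uniform law of large numbers gives $\|(Yg)_+\|^2/n\to1/2$ uniformly on $\mathbb S$. By Theorem 1(a), the zero network is therefore optimal with high probability when $b>1/\sqrt2$. Below this level, Theorem 2 is sharp.

**Theorem 4.** *Fix $c\ge2$ and $0<b<1/\sqrt2$, and let $Y$ have independent standard Gaussian entries. There is $\varepsilon=\varepsilon(c,b)>0$ such that, with high probability,*
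$$m^*\ge\varepsilon\,n^\alpha/\log n.$$

The proof examines the dual slack $\psi_Z$. A narrow network has too few parameters to strongly prefer one orientation of label space, so rotating its output weights costs little. This forces $\psi_Z$ to be small everywhere. A narrow network also cannot cancel the sampling fluctuations of $\psi_Z$ at small angular scales. The two conclusions conflict below the stated width.

**Corollary 4.1.** *In the setting of Theorem 4, with high probability, $m^*$ and the feature rank of every optimal network lie between $n^\alpha/(C\log n)$ and $n^\alpha\log^3n$.*

**Remark 4.1.** If $V_0$ has independent standard Gaussian entries, so does $XV_0$. The corollary therefore covers a noiseless random *linear* teacher, although $2c$ ReLU neurons represent that teacher exactly.

### 4.3 Comparison with closed-form solutions

The reconstruction step in Appendix A.3.1 of Sahiner et al. (2021) uses a semi-nonnegative factorization with $c$ terms. Theorem 4 shows that no number of terms depending only on $c$ can attain the constrained nuclear norm in general.

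The additional neurons are needed for exact optimality, and they change only the lower-order terms of the objective. To see this in the setting of Theorem 4, take the $2c$-neuron network
$$\mu=(1/\sqrt2-b)\sum_{k=1}^c(\delta_{e_k}+\delta_{-e_k})$$
and the dual feasible point $Z=(\sqrt2-o(1))Y$. Both $\mathcal L(\mu)$ and the dual value $b\langle Y,Z\rangle-\frac{b^2}2\|Z\|_F^2$ equal $(1+o(1))\,nc(\sqrt2b-b^2)$.

**Table 1:** Optimal width on whitened data for fixed $c$. The last two rows are probabilistic, under the hypotheses of the theorems.

| Labels | Optimal width | Source |
|---|---|---|
| Scalar | at most $2$ | Ergen & Pilanci (2021) |
| One-hot | at most $c$ | Sahiner et al. (2021) |
| Arbitrary | at most $nc$; can exceed $n/2$ | Shenouda et al. (2024); Proposition 3 |
| Arbitrary plus noise | $O(n^\alpha\log^2n)$ | Theorem 2 |
| Gaussian | $n^{\alpha+o(1)}$ | Theorems 2 and 4 |

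## 5 Conclusion

We found the exponent of the optimal width, and of the optimal feature rank, for vector-output ReLU networks on whitened data with Gaussian labels. Adding a signal of bounded mean square cannot increase this exponent.

A logarithmic gap remains between our bounds. Our constants depend on $b$, so the minimum-norm interpolation limit $b\to0$ is not covered. The lower bound uses rotation invariance, and it would be interesting to know which signals reduce the width to a constant.

## A Appendix

### A.1 Standard tools

**(T1) Matchings.** Any multiset of $2k$ points of $\mathbb S$ has a perfect matching in which every open hemisphere separates at most $Ck^{1-1/(c-1)}$ pairs. For $c\ge3$ this is the theorem of Chazelle & Welzl (1989) for set systems with dual shatter exponent $c-1$; see Matoušek (1999, Chapter 5). For $c=2$, match consecutive points on the circle.

**(T2) Sign patterns.** Any $s$ polynomials of degree at most $r$ in $k$ real variables realize at most $(Crs)^k$ sign vectors, zeros included (Pollack & Roy, 1993). For a matrix $W$ of full row rank, the signs of its maximal minors determine the set of all vectors $\operatorname{sign}(W^\top z)$ (Björner et al., 1999, Chapter 3).

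**(T3) Spherical harmonics.** The integral operator on $\mathbb S$ with kernel $(z^\top g)_+^2$ multiplies harmonics of degree $\ell$ by a number $\omega_\ell$. For odd $\ell$, $|\omega_\ell|\ge\ell^{-(c+4)/2}/C$ (Bach, 2017, Appendix D). The spherical Laplacian $\Delta$ multiplies them by $-\lambda_\ell$, where $\lambda_\ell=\ell(\ell+c-2)$.

**(T4) Bernstein's inequality.** Write $\mathbb E_\gamma$ for the standard Gaussian mean and $\mathbb E_n$ for the average over $n$ independent samples. If $f$ is positively homogeneous of degree two, then with probability at least $1-2e^{-x}$,
$$|\mathbb E_nf-\mathbb E_\gamma f|\le C\sqrt{(\mathbb E_\gamma f^2)\,x/n}+C\sup_{\mathbb S}|f|\cdot x/n.$$
This is Theorem 2.10 of Boucheron et al. (2013). Its moment condition holds because $\|y\|^2$ is subexponential and independent of $y/\|y\|$.

**(T5) Log-concave densities.** A log-concave density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$ (Lovász & Vempala, 2007, Lemma 5.5).

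### A.2 Proof of Theorem 1

Let $\mathcal D(Z)=b\langle Y,Z\rangle-\frac{b^2}2\|Z\|_F^2$. The function $z\mapsto y_i^\top z-\varphi_\mu(z)$ is $b$-strongly concave, with maximum $\varphi_\mu^*(y_i)$ at $z_\mu(y_i)$. Summing over $i$ gives, for all $\mu$ and $Z$,
$$\mathcal L(\mu)\ge\mathcal D(Z)+\frac{bn}2\int\psi_Z\,d\mu+\frac{b^2}2\sum_i\|z_\mu(y_i)-z_i\|^2,\tag{4}$$
with equality when $z_i=z_\mu(y_i)$ for all $i$.

The functional $\mathcal L$ is a supremum of weakly continuous affine functionals, and $\mathcal L(\mu)\ge bn|\mu|/2$. It therefore has a minimizer among finite positive measures. Comparison with $\mu=0$ shows that every minimizer satisfies
$$|\mu|\le\|Y\|_F^2/(bn).\tag{5}$$

**(a)** By the envelope theorem, the derivative of $\mathcal L$ at $\mu$ in direction $\mu'$ is $\frac{bn}2\int\psi_Z\,d\mu'$. The directions $\delta_g$ and $-\mu$ show that the conditions are necessary. Inequality (4) shows that they are sufficient.

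Suppose $\psi_Z(g)=0$ and $Z'\in\mathcal B$. Then
$$\langle\Phi_Z(g),Z'\rangle\le\|(Zg)_+\|\,\|(Z'g)_+\|\le n=\langle\Phi_Z(g),Z\rangle,$$
so $\Phi_Z(g)$ is an outer normal to $\mathcal B$ at $Z$. The equations $y_i=T_\mu(z_i)$ read
$$Y-bZ=\int\Phi_Z(g)\,d\mu(g).\tag{6}$$
Hence $Z$ is the projection of $Y/b$.

**(b)** By Carathéodory's theorem, the right side of (6) is a nonnegative combination of linearly independent matrices $\Phi_Z(g)$ with $g$ in the support of $\mu$. By (a), the resulting measure is optimal. Thus optimal networks exist, and $m^*\le N$.

In any optimal network, $a_j=(Zw_j)_+$, so each nonzero $a_jw_j^\top$ is a multiple of some $\Phi_Z(g)$ with $\psi_Z(g)=0$. The dimension of the span of these matrices lies between $m^*$ and $N$. It also lies between $R$ and $cR$.

**(c)** We have $p^*(Y)=\max_{Z\in\mathcal B}\mathcal D(Z)$. This is convex in $Y$, with Lipschitz gradient $bZ(Y)$. Its Hessian $bJ$ exists almost everywhere and is symmetric and positive semidefinite. Moving $Y$ along an outer normal does not change the projection, so $J\Phi_Z(g)=0$ whenever $\psi_Z(g)=0$.

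For the upper bound, perturb $Y$ to $Y'$. Keep $W$ and the zero activations fixed, and refit the positive activations by ridge regression. They remain positive for $Y'$ near $Y$, and the objective is
$$\frac b2\sum_i y_i'^\top H_\mu(z_i)^{-1}y_i'+\frac{bn}2|\mu|.$$
This quadratic bounds $p^*$ from above near $Y$ and equals it at $Y$. Comparing Hessians completes the proof. ∎

### A.3 Proof of Theorem 2

Let $K=(2K_0+4c)/b$. For large $n$, the event $\|\Xi\|_F^2\le2cn$ has probability at least $1-1/n$. On this event, (5) gives $|\mu|\le K$ for every optimal $\mu$.

**Lemma 5.** *Let $\mu$ be finitely supported with $|\mu|\le K$, and let $M\ge2$ be a power of two. There is a measure $\nu=\frac{|\mu|}M\sum_{l=1}^M\delta_{g_l}$ with*
$$\sup_z\|H_\mu(z)-H_\nu(z)\|^2\le CM^{-c/(c-1)}\log M.$$

**Proof.** By rounding weights, with arbitrarily small error, we may assume that $\mu$ is uniform on a multiset whose size is a large power of two. We halve this multiset repeatedly.

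Given $2k$ points, take the matching from (T1). Keep a random point of each pair and double its weight. The change in $H(z)$ is $|\mu|/(2k)$ times a sum, with independent random signs, of the matrices
$$gg^\top\mathbf 1\{z^\top g>0\}-g'g'^\top\mathbf 1\{z^\top g'>0\}$$
over matched pairs $(g,g')$. Such a matrix has norm at most $1$ if $z$ separates the pair, and at most $2\|g-g'\|$ otherwise.

A uniformly random $z$ separates a pair with probability $\angle(g,g')/\pi$. Averaging (T1) over $z$ therefore gives $\sum\|g-g'\|^2\le Ck^{1-1/(c-1)}$. So for every $z$, the squared norms of the summands add up to at most $Ck^{1-1/(c-1)}$.

Only $O(k^c)$ sign patterns occur as $z$ varies. Hoeffding's inequality, applied entrywise, and a union bound give a choice of signs with error at most $C(k^{-c/(c-1)}\log k)^{1/2}$ for all $z$. Summing over $k=M,2M,4M,\dots$ proves the lemma. ∎

Fix a power of two $M\in[n^\alpha,2n^\alpha)$, and let $\eta^2$ be the bound in Lemma 5. Then $\eta\to0$ and
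$$n\eta^2\le Cn^\alpha\log n.\tag{7}$$
Let $\Theta_m$ be the set of pairs $(\mu,\nu)$, each with at most $m$ atoms and mass at most $K$, such that $\sup_z\|H_\mu(z)-H_\nu(z)\|\le\eta$. With $\xi_i$ the rows of $\Xi$, define
$$\Gamma(y)=I-H_\nu(z_\mu(y))\,H_\mu(z_\mu(y))^{-1},\qquad S(\mu,\nu)=\sum_{i=1}^n\big[\xi_i^\top\Gamma(y_i)y_i-\operatorname{tr}\Gamma(y_i)\big].$$

**Lemma 6.** *For $2\le m\le2cn$,*
$$\mathbb E\sup_{\Theta_m}|S|\le C\eta\sqrt{nm\log n}+C.$$

**Proof.** Fix $(\mu,\nu)$. The map $y\mapsto\Gamma(y)y=y-T_\nu(z_\mu(y))$ is Lipschitz. Since $z_\mu$ is bi-Lipschitz, $z_\mu(y)$ avoids the finitely many activation boundaries for almost every $y$. At such points the Jacobian of the map is $\Gamma(y)$. Gaussian integration by parts shows that each summand $s_i$ of $S$ has mean zero.

Moreover, $|s_i|\le C\eta q_i$, where $q_i=1+\|\xi_i\|\|y_i\|$ and $\mathbb E\sum_iq_i^2\le Cn$. By symmetrization, it suffices to bound $\mathbb E\sup|\sum_i\epsilon_is_i|$ for independent random signs $\epsilon_i$.

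Condition on $Y$, and represent $\mu,\nu$ by matrices $W,W'\in\mathbb R^{c\times m}$. We count the possible lists of active sets
$$A_i=\{j:w_j^\top z_\mu(y_i)>0\},\qquad A_i'=\{j:w_j'^\top z_\mu(y_i)>0\},\qquad i=1,\dots,n.$$
First fix the signs of the maximal minors of $[W,I]$. By (T2), there are at most $e^{Cm\log n}$ choices. Each choice determines the family $\mathcal A$ of all sets $\{j:w_j^\top z>0\}$, and $|\mathcal A|\le Cm^c$.

Put $H_A=bI+\sum_{j\in A}w_jw_j^\top$. Since $T_\mu$ is injective, $A_i$ is the unique $A\in\mathcal A$ satisfying
$$A=\{j:w_j^\top\operatorname{adj}(H_A)y_i>0\}.$$
The set $A_i'$ is then determined by the signs of $w_j'^\top\operatorname{adj}(H_{A_i})y_i$. The whole list is thus determined by the signs of at most $Cnm^{c+1}$ polynomials of degree less than $2c$ in $2cm$ variables. By (T2), there are at most $e^{Cm\log n}$ lists in total.

For a fixed list, each $s_i/q_i$ is $C$-Lipschitz in $(W,W')$, because $H_A\succeq bI$ and $\|W\|_F^2,\|W'\|_F^2\le K$. Hence the set of vectors $(s_i/q_i)_{i\le n}$ contains a $1/n$-net in the maximum norm of size at most $e^{Cm\log n}$. The maximal inequality for Rademacher sums gives
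$$\mathbb E_\epsilon\sup\Big|\sum_i\epsilon_is_i\Big|\le C\eta\|q\|_2\sqrt{m\log n}+\|q\|_1/n.$$
Taking expectations over $Y$ proves the lemma. ∎

We now prove the theorem in four steps.

**Step 1: a finite family of comparison maps.** Consider all maps
$$\widetilde T(z)=bz+\frac{\tilde\sigma}M\sum_{l=1}^M\big(z^\top\tilde g_l-n^{-2}\big)_+\,\tilde g_l,$$
where $\tilde\sigma\in[0,K]\cap n^{-3}\mathbb Z$ and the $\tilde g_l$ belong to a fixed $n^{-3}$-net of $\mathbb S$ of polynomial size. There are at most $e^{CM\log n}$ such maps.

Put $t=b/(2(b+K))$. For each map, applied row by row, define
$$U(Y)=Y-\widetilde T(Z(Y)),\qquad G(Y)=Y+tU(Y).$$
The map $t\,\widetilde T\circ Z$ is $\frac12$-Lipschitz, so $G$ is Lipschitz and injective. Changing variables in the Gaussian integral gives $\mathbb Ee^{\Lambda}\le1$, where
$$\Lambda=\log|\det DG(Y)|-t\langle\Xi,U\rangle-\tfrac{t^2}2\|U\|_F^2.$$
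By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$\Lambda\le CM\log n\quad\text{for every }\widetilde T.\tag{8}$$

For a Lipschitz function $f$, we have $\nabla f_+=\mathbf 1\{f>0\}\nabla f$ almost everywhere. Hence, almost surely and for every $\widetilde T$,
$$DG=(1+t)I-t\widetilde HJ,$$
where $\widetilde H$ is block diagonal with blocks
$$\widetilde H_i=bI+\frac{\tilde\sigma}M\sum_l\tilde g_l\tilde g_l^\top\,\mathbf 1\{z_i^\top\tilde g_l>n^{-2}\}.$$

**Step 2: choosing the map.** Take an optimal $\mu$ with at most $N$ atoms, and take $\nu$ from Lemma 5. Round its mass and its atoms to obtain $\widetilde T$.

Since $Z\in\mathcal B$, we have $\|z_i\|\le\sqrt{2cn}$. For large $n$, therefore, $z_i^\top\tilde g_l>n^{-2}$ implies $z_i^\top g_l>0$. Consequently,
$$\widetilde H_i\preceq H_\nu(z_i)+Cn^{-3}I,\qquad\|\widetilde T(z_i)-T_\nu(z_i)\|\le Cn^{-2}.\tag{9}$$
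The shift by $n^{-2}$ makes the first inequality hold even when samples lie on activation boundaries.

**Step 3: the determinant.** Let $\kappa_1\ge\dots\ge\kappa_{nc}$ be the eigenvalues of $\widetilde HJ$. Let $\tau_1\ge\dots\ge\tau_{nc}$ be those of $\operatorname{diag}(H_\nu(z_i)H_\mu(z_i)^{-1})$. Then $|\tau_k-1|\le\eta/b$.

The ordered eigenvalues of a product of two positive semidefinite matrices are nonnegative and monotone in each factor. So Theorem 1(c) and (9) give $\kappa_k\le\tau_k+Cn^{-3}$, and the last $N$ of the $\kappa_k$ vanish. For large $n$,
$$\begin{aligned}\log\det DG&\ge\sum_{k=1}^{nc}\log\big(1+t(1-\tau_k)\big)+N\big(\log(1+t)-t\eta/b\big)-1\\&\ge t\sum_i\operatorname{tr}\Gamma(y_i)+\frac{tN}2-Cn\eta^2-1.\end{aligned}$$
Here we used $t\le1/2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

By (9), row $i$ of $U$ is within $Cn^{-2}$ of $\Gamma(y_i)y_i=(H_\mu(z_i)-H_\nu(z_i))z_i$. In particular, $\|U\|_F^2\le Cn\eta^2+1$. It follows that
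$$\Lambda\ge\frac{tN}2-tS(\mu,\nu)-Cn\eta^2-C.$$
Combining this with (7) and (8), we obtain, outside an event of probability $2/n$,
$$N\le Cn^\alpha\log n+2S(\mu,\nu).\tag{10}$$

**Step 4: conclusion.** Suppose that (10) holds and $N>\lambda n^\alpha\log^2n$. Let $m$ be the power of two with $N\le m<2N$. For large $n$, we have $(\mu,\nu)\in\Theta_m$ and $S(\mu,\nu)\ge m/8$.

For each fixed $m$, Lemma 6, (7) and Markov's inequality give
$$\mathbb P\Big(\sup_{\Theta_m}|S|\ge m/8\Big)\le C\sqrt{n^\alpha/m}\,\log n.$$
The sum of these bounds over powers of two in $(\lambda n^\alpha\log^2n,\,2cn]$ is at most $C\lambda^{-1/2}$. ∎

### A.4 Proof of Proposition 3

We use a dual point with finitely many active constraints, as Bomze et al. (2014) do for the completely positive rank. Let $\theta_i=2\pi i/n$ and
$$f(\theta)=\sum_i\big(\cos(\theta-\theta_i)\big)_+^2.$$
Between breakpoints, the active indices form a cyclic interval of length $k=(n\pm1)/2$. There, $f$ is a constant plus a sinusoid. The sinusoid is nonzero, since $n$ does not divide $2k$. So $f$ has finitely many maximizers, and they are invariant under rotation by $2\pi/n$.

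Take $z_i=r(\cos\theta_i,\sin\theta_i)$ with $r^2=n/\max f$. The mean of $f$ is $n/4$, so $r\le2$. Then $Z\in\mathcal B$, and the zeros of $\psi_Z$ are the maximizers of $f$.

The rotations of one maximizer have activation vectors that are cyclic shifts of a vector supported on at most $(n+1)/2$ consecutive indices. At least $(n+1)/2$ of these shifts do not wrap around, and those are linearly independent. Thus $N\ge(n+1)/2$.

Since the zero set is finite, a generic measure $\mu$ on it with $|\mu|\le1$ has $\int\Phi_Z\,d\mu$ outside the span of any $N-1$ of the corresponding matrices $\Phi_Z(g)$. Define $Y$ by (6). Then $\|Y\|_F\le(2b+1)\sqrt n$, and Theorem 1 gives $m^*=N$. ∎

### A.5 Proof of Theorem 4

Put
$$h=n^{-1/(2c-1)},\qquad\text{so that}\qquad n^\alpha=h^{1-c}=nh^c.$$
Let $m=\lfloor\varepsilon n^\alpha/\log n\rfloor$, where $\varepsilon$ is a small constant. The constants $C$ below do not depend on $\varepsilon$. We show that, with high probability, no optimal measure has at most $m$ atoms.

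With high probability $Y^\top Y/n=I+o(1)$, and we work on this event. By (5), every optimal $\mu$ has mass at most $K=2c/b$. For a unit vector $e$, equation (6) and $Z\in\mathcal B$ give
$$1-o(1)\le\frac{\|Ye\|}{\sqrt n}\le\sqrt2\,b+\int|g^\top e|\,d\mu(g).$$
Since $b<1/\sqrt2$, the Cauchy–Schwarz inequality yields $\kappa=\kappa(c,b)>0$ such that
$$\int gg^\top d\mu\succeq\kappa I.\tag{11}$$

Let $\mathcal M$ be the set of measures with at most $m$ atoms and mass at most $K$. We parameterize it by $W\in\mathbb R^{c\times m}$ with $\|W\|_F^2\le K$. Since $T_\mu(z)=bz+W(W^\top z)_+$, both $z_\mu(y)$ and $\varphi_\mu^*(y)=\frac12y^\top z_\mu(y)$ are $C$-Lipschitz in $W$ when $\|y\|=1$. The parameter set has an $n^{-10}$-net of size at most $e^{C\varepsilon n^\alpha}$, and so does its product with $SO(c)$.

For $Q\in SO(c)$, let $Q\mu$ denote the rotated measure.

**Lemma 7.** *With high probability, every optimal $\mu\in\mathcal M$ and every $Q\in SO(c)$ satisfy*
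$$\int\psi_Z(Qg)\,d\mu(g)+\mathbb E_\gamma\|z_{Q\mu}-z_\mu\|^2\le C\varepsilon h^c\|Q-I\|^2+Cn^{-10}.$$

**Proof.** For any $\mu\in\mathcal M$ and any $Q$, put $r=\|Q-I\|$ and
$$f(y)=\varphi_\mu^*(Q^\top y)-\varphi_\mu^*(y),\qquad k(y)=\varphi_\mu^*(Q^\top y)+\varphi_\mu^*(Qy)-2\varphi_\mu^*(y).$$
Then $\nabla f=z_{Q\mu}-z_\mu$. Let $A=\mathbb E_\gamma\|\nabla f\|^2$. We claim that
$$\mathbb E_\gamma k=0,\qquad\|\nabla f(y)\|\le Cr\|y\|,\qquad|k(y)|\le Cr^2\|y\|^2,\qquad\mathbb E_\gamma k^2\le Cr^2A.$$

The first claim is rotation invariance, and the second holds because $z_\mu$ is Lipschitz. The third follows from Taylor expansion and the identity $Q+Q^\top-2I=-(Q-I)^\top(Q-I)$. For the fourth, write $Q=e^\Omega$ with $\Omega$ skew-symmetric and $\|\Omega\|\le\pi r/2$. Since $k(y)=f(y)-f(Qy)$,
$$|k(y)|\le\|\Omega\|\,\|y\|\int_0^1\|\nabla f(e^{s\Omega}y)\|\,ds.$$
Squaring and using rotation invariance and homogeneity gives the claim. Homogeneity also gives $\mathbb E_\gamma\|\nabla f\|^4\le Cr^2A$.

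Apply (T4) to $k$ and to $\|\nabla f\|^2$ at all points of the net, with $x=C\varepsilon n^\alpha$. Use the inequality between arithmetic and geometric means, and extend from the net by the Lipschitz bounds. With high probability, for all $\mu\in\mathcal M$ and all $Q$,
$$\mathbb E_nk\le\tfrac b8A+\zeta,\qquad\mathbb E_n\|\nabla f\|^2\ge\tfrac12A-\zeta,\qquad\text{where }\zeta=C\varepsilon h^cr^2+Cn^{-10}.\tag{12}$$

Now let $\mu$ be optimal, so that $\mathcal L(\mu)=\mathcal D(Z)$. Apply (4) to $Q\mu$, and add the inequality $\mathcal L(Q^\top\mu)\ge\mathcal L(\mu)$. This gives
$$2\,\mathbb E_nk\ge\int\psi_Z(Qg)\,d\mu(g)+b\,\mathbb E_n\|\nabla f\|^2.$$
Substituting (12) proves the lemma, since $\psi_Z\ge0$. ∎

**Lemma 8.** *If $\varepsilon$ is small enough, then with high probability every optimal $\mu\in\mathcal M$ has*
$$\sup_{\mathbb S}|\psi_Z|\le C\varepsilon h^{c+2}.$$

**Proof.** Let $Q$ be distributed as Brownian motion on $SO(c)$ at time $h^2$, normalized so that $\mathbb E_QF(Qg)=(e^{h^2\Delta}F)(g)$. Then $Q^\top$ has the same law as $Q$, and
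$$\mathbb E_Q\|Q-I\|_F^2=2c\big(1-e^{-(c-1)h^2}\big)\le Ch^2.$$
Let $\rho=e^{h^2\Delta}\mu$, the density of the averaged measure $\mathbb E_Q\,Q\mu$. Averaging Lemma 7 over $Q$ gives, for large $n$,
$$\int_{\mathbb S}\psi_Z\,\rho+\mathbb E_Q\mathbb E_\gamma\|z_{Q\mu}-z_\mu\|^2\le C\varepsilon h^{c+2}.\tag{13}$$

We first show that $\rho$ is nearly even. At $y=T_\mu(z)$,
$$\|T_{Q\mu}(z)-T_\mu(z)\|\le(b+K)\,\|z_\mu(y)-z_{Q\mu}(y)\|.$$
Integrate the square over the unit ball and change variables by the bi-Lipschitz map $T_\mu$. By homogeneity and (13),
$$\mathbb E_Q\|\nabla(\varphi_{Q\mu}-\varphi_\mu)\|_{L^2(\mathbb S)}^2\le C\varepsilon h^{c+2}.$$

Let $\varphi_\ell$ be the harmonic component of degree $\ell$ of $\varphi_\mu$ on $\mathbb S$. The tangential part of the left side equals $2\sum_\ell\lambda_\ell(1-e^{-h^2\lambda_\ell})\|\varphi_\ell\|_2^2$. Since $1-e^{-x}\ge xe^{-x}$,
$$\sum_\ell\lambda_\ell^2\,e^{-h^2\lambda_\ell}\|\varphi_\ell\|_2^2\le C\varepsilon h^c.$$
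For $\ell\ge1$, we have $\varphi_\ell=\frac12\omega_\ell\mu_\ell$, where $\mu_\ell$ is the corresponding component of $\mu$. Using (T3) and $\ell^ce^{-h^2\lambda_\ell}\le Ch^{-c}$, the odd part of $\rho$ satisfies
$$\|\rho_{\rm odd}\|_2^2=\sum_{\ell\text{ odd}}e^{-2h^2\lambda_\ell}\|\mu_\ell\|_2^2\le C\sum_{\ell\text{ odd}}\ell^{c+4}e^{-2h^2\lambda_\ell}\|\varphi_\ell\|_2^2\le C\varepsilon.$$

Let $\rho_0(g)=\min\{\rho(g),\rho(-g)\}$, so that $0\le\rho-\rho_0\le2|\rho_{\rm odd}|$. Inequality (11) is preserved by rotation and averaging. For small $\varepsilon$, therefore,
$$\int_{\mathbb S}gg^\top\rho_0\succeq\tfrac\kappa2I.$$

Finally, $\psi_Z(g)+\psi_Z(-g)=g^\top Eg$, where $E=2I-Z^\top Z/n\succeq0$. Since $\psi_Z\ge0$ and $\rho_0$ is even,
$$\frac\kappa2\sup_{\mathbb S}\psi_Z\le\frac\kappa2\operatorname{tr}E\le\int_{\mathbb S}(g^\top Eg)\,\rho_0=2\int_{\mathbb S}\psi_Z\,\rho_0\le2\int_{\mathbb S}\psi_Z\,\rho.$$
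The lemma follows from (13). ∎

**Lemma 9.** *If $\varepsilon$ is small enough, then with high probability, for every $\mu\in\mathcal M$, the matrix $Z$ with rows $z_\mu(y_i)$ satisfies*
$$\sup_{\mathbb S}|\psi_Z|\ge h^{c+2}/C.$$

**Proof.** Choose $M$ points $p_k\in\mathbb S$, with $n^\alpha/C\le M\le Cn^\alpha$, so that the $2M$ points $\pm p_k$ are $5h$-separated. Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. On $\mathbb S$, define
$$F_k(\theta)=\chi\big(\|\theta-p_k\|^2/h^2\big)-\chi\big(\|\theta+p_k\|^2/h^2\big).$$
Extend $F_k$ to $\mathbb R^c$ by positive homogeneity of degree two. These functions are odd, and at most one is nonzero at any point. Put $S_k=\sum_iF_k(z_i)$.

*The slack bounds these sums.* Let $F=\sum_k\pm F_k$, with any signs. For each integer $j\ge0$, we have $\|\Delta^jF\|_2\le C_jh^{-2j}$. Taking $j=0$ and $4j\ge c+4$, the harmonic components of $F$ satisfy
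$$\sum_\ell\ell^{c+4}\|F^{(\ell)}\|_2^2\le h^{-(c+4)}\sum_\ell\big(1+(h\ell)^{4j}\big)\|F^{(\ell)}\|_2^2\le Ch^{-(c+4)}.$$
By (T3), $F(z)=\int_{\mathbb S}(z^\top g)_+^2\,q(g)\,dg$ for an odd function $q$ with $\|q\|_2\le Ch^{-(c+4)/2}$. Since $\int q=0$, we have $\sum_iF(z_i)=-n\int\psi_Z\,q$. Choosing the signs of the $S_k$ gives
$$\sum_k|S_k|\le Cn\,h^{-(c+4)/2}\sup_{\mathbb S}|\psi_Z|.\tag{14}$$

*The sums cannot all be small.* Write $y_i=r_i\theta_i$ with $\theta_i\in\mathbb S$, and condition on the directions $\theta_i$. For fixed $\mu$,
$$S_k=\sum_ir_i^2\,F_k(z_\mu(\theta_i)).$$
The $S_k$ involve disjoint sets of indices, so they are independent. Each is log-concave, because the $r_i^2$ are independent $\chi^2_c$ variables and $c\ge2$.

For every $\mu\in\mathcal M$, the map $\theta\mapsto z_\mu(\theta)/\|z_\mu(\theta)\|$ is onto and $C$-Lipschitz, and $\|z_\mu(\theta)\|\ge1/(b+K)$. Hence $F_k\circ z_\mu\ge1/C$ on some cap of radius $h/C$. By Chernoff's bound and a net, with high probability every cap of that radius contains at least $n/(CM)$ of the $\theta_i$. On this event, each $S_k$ has conditional variance at least $n/(CM)$.

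By (T5), the joint density of $(S_1,\dots,S_M)$ is at most $(C\sqrt{M/n})^M$. The volume formula for the $\ell_1$ ball now gives
$$\mathbb P\Big(\sum_k|S_k|\le u\sqrt{nM}\ \Big|\ \theta_1,\dots,\theta_n\Big)\le\big(C\sqrt{M/n}\big)^M\frac{(2u\sqrt{nM})^M}{M!}\le e^{-2M}$$
for a small constant $u=u(c,b)>0$.

For small $\varepsilon$, the net of $\mathcal M$ has at most $e^M$ points, so a union bound applies. Moving to the nearest net point changes $\sum_k|S_k|$ by $o(1)$, since $\|\nabla F_k(z)\|\le C\|z\|/h$. Thus, with high probability, every $\mu\in\mathcal M$ satisfies
$$\sum_k|S_k|\ge\tfrac u2\sqrt{nM}\ge nh^{c/2}/C.$$
Combining this with (14) proves the lemma. ∎

The constants in Lemmas 8 and 9 do not depend on $\varepsilon$. For small enough $\varepsilon$, no measure can satisfy both conclusions. With high probability, therefore, no $\mu\in\mathcal M$ is optimal, and $m^*\ge m+1>\varepsilon n^\alpha/\log n$. This proves Theorem 4.

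Corollary 4.1 follows from Theorem 4, Theorem 1(b), and Theorem 2 with $\lambda=\log n$. ∎
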